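# From Mixability to Exp-superharmonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In prediction with expert advice, a loss is *mixable* if every distribution over predictions can be replaced by one prediction that does at least as well, in an exponential sense, on every outcome. It is *exp-concave* if the mean of the distribution will do. Van Erven asked whether reparameterizing can always turn the first property into the second. There is a question in between that does not seem to have been raised: for *which* distributions can the mean always be made to work?

I show that it can for all spherically symmetric distributions at once. Suppose the predictions form a convex body in $\mathbb R^d$, all of them are admissible, and the loss $\ell$ is continuous and $\eta$-mixable. Then there is a continuous, possibly many-to-one parameterization with $d$ parameters in which $e^{-\eta\ell}$ is superharmonic for every outcome. The outcome set is arbitrary, and nothing is lost in $\eta$. Spheres may be traded for ellipsoids of any one shape, but two shapes are too many. For every $d\ge2$ there is such a loss for which no continuous, nondegenerate parameterization with $d$ parameters handles two different shapes, at any positive rate.

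## 1 Mixability, Exp-concavity and Exp-superharmonicity

Let $\ell(y,a)\in[0,\infty]$ be the loss of a prediction $a\in\mathcal A$ on an outcome $y\in\mathcal Y$, and fix $\eta>0$. A *convex body* is a compact convex set with nonempty interior.

**Mixability** The loss is *$\eta$-mixable* if every probability distribution $\pi$ on $\mathcal A$ admits a prediction $a_\pi$ with

$$e^{-\eta\ell(y,a_\pi)}\ge\int e^{-\eta\ell(y,a)}\,\pi(\mathrm da)\qquad\text{for all }y\in\mathcal Y.\tag{1}$$

This guarantees regret at most $(\ln N)/\eta$ against $N$ experts [2].

**Exp-concavity** A *parameterization* is a map $\phi$ from a convex set $\Theta$ onto $\mathcal A$. As in [1], several parameters may give the same prediction. For a map $\phi\colon\Theta\to\mathcal A$ and a distribution $\pi$ on $\Theta$ with mean $x_\pi$, I will say that *the mean works for $\pi$* at rate $\eta$ if

$$e^{-\eta\ell(y,\phi(x_\pi))}\ge\int e^{-\eta\ell(y,\phi(x))}\,\pi(\mathrm dx)\qquad\text{for all }y\in\mathcal Y.\tag{2}$$

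The loss is *$\eta$-exp-concave* under $\phi$ if the mean works for every $\pi$.

**Exp-superharmonicity** Let $\Theta\subset\mathbb R^m$ be a convex body and let $\phi\colon\Theta\to\mathcal A$ be continuous. Call the loss *$\eta$-exp-superharmonic* under $\phi$ if the mean works for every $\pi$ on $\Theta$ that is spherically symmetric about its mean. Such a $\pi$ is a mixture of uniform distributions on concentric spheres, so this says that every function $x\mapsto e^{-\eta\ell(y,\phi(x))}$ is superharmonic.

When $L(x)=\ell(y,\phi(x))$ is smooth, the two properties read

$$\nabla^2L\succeq\eta\,\nabla L\,\nabla L^{\top}\qquad\text{and}\qquad\Delta L\ge\eta\,|\nabla L|^2 .$$

The second is the trace of the first. For $m=1$ they coincide.

## 2 Relations

Van Erven [1] obtains exp-concavity from mixability under two assumptions. One is admissibility. The other, his Condition 2, asks that a certain boundary of the convex hull of the functions $e^{-\eta\ell(\cdot,a)}$ consist entirely of predictions. Kamalaruban, Williamson and Zhang [3] use his construction to find exp-concavifying links for mixable binary proper losses. With more outcomes they either assume the boundary condition or approximate the loss. It turns out that, for continuous losses, the trace of exp-concavity needs no such condition.

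**Theorem 1.** *Suppose $\ell$ satisfies Conditions A and C below. Then the following are equivalent.*

(a) *The loss is $\eta$-mixable.*

(b) *For every $m\ge1$ and every convex body $\Theta\subset\mathbb R^m$, every continuous map $b\colon\partial\Theta\to\mathcal A$ extends to a continuous map $\phi\colon\Theta\to\mathcal A$ under which $\ell$ is $\eta$-exp-superharmonic.*

(c) *Any two predictions are joined by a continuous path $\phi\colon[0,1]\to\mathcal A$ under which $\ell$ is $\eta$-exp-concave.*

The two conditions are:

- **A.** Every prediction is admissible: if $\ell(y,a')\le\ell(y,a)$ for all $y$, then $a'=a$.
- **C.** The set $\mathcal A$ is a compact metric space, and $\ell(y,\cdot)\colon\mathcal A\to[0,\infty]$ is continuous for each $y$.

Choosing the identity for $b$ gives the reparameterization we are after.

**Corollary 2.** *Suppose $\mathcal A$ is a convex body in $\mathbb R^d$, and $\ell$ is $\eta$-mixable and satisfies Conditions A and C. Then there is a continuous map $\phi$ from $\mathcal A$ onto $\mathcal A$, fixing every boundary point, under which $\ell$ is $\eta$-exp-superharmonic.*

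To see how far this can be pushed, call a bounded random vector $\xi$ with mean zero a *shape*. Say that $\phi$ *handles* $\xi$ at rate $\eta$ if the mean works for the distribution of $x+r\xi$ whenever $r>0$ and this distribution is supported on $\Theta$. The map in Corollary 2 handles all spherically symmetric shapes. Their covariance matrices are multiples of the identity, and a linear change of parameters replaces the identity by any positive definite matrix we like. But we only get to choose one.

**Theorem 3.** *For every $d\ge2$ there is a bounded, $1$-mixable loss on the closed unit ball $\mathcal A\subset\mathbb R^d$ that satisfies Conditions A and C and has the following property. Let $\xi_1,\xi_2$ be shapes in $\mathbb R^d$ with covariance matrices $\Sigma_1,\Sigma_2$, where $\Sigma_1$ is invertible and $\Sigma_2$ is not a multiple of $\Sigma_1$. Let $\Theta\subset\mathbb R^d$ be a convex body, and let $\phi\colon\Theta\to\mathcal A$ be a continuous map such that $\phi(\operatorname{int}\Theta)$ has an interior point. Then there is no rate $\eta>0$ at which $\phi$ handles both $\xi_1$ and $\xi_2$.*

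The requirement on $\phi(\operatorname{int}\Theta)$ is what I mean by *nondegenerate*. The map in Corollary 2 meets it, because there $\phi(\operatorname{int}\mathcal A)\supseteq\operatorname{int}\mathcal A$.

Part (b) of Theorem 1 is modeled on the Dirichlet problem for harmonic maps, which pull convex functions back to subharmonic ones [5]. Building such maps from local averages is an established idea; see Kendall [6] and Jost [7], and Fuglede [8] for singular spaces. These works use a geometry on the target, with a convexity or curvature assumption. Likewise, Paris [4] studies exp-concavity along the geodesics of a given space of nonpositive curvature. Here no geometry is given, and inequality (1) has to do all the work.

## 3 The Technical Conditions

Both conditions hold for the squared loss with $\mathcal Y=\mathcal A$ a convex body. They also hold for every strictly proper loss that is continuous on the closed probability simplex, including the log loss and the Brier score.

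**Compactness** Write $g_y(a)=e^{-\eta\ell(y,a)}\in[0,1]$. By Condition C these functions lie in the separable space $C(\mathcal A)$. We may therefore choose a sequence $g_1,g_2,\ldots$ among them, with repetitions if necessary, that is uniformly dense in $\{g_y\mid y\in\mathcal Y\}$. Inequalities (1) and (2), and the hypothesis of Condition A, need only be checked for this sequence.

**Admissibility** Superharmonic functions are in general only lower semicontinuous. Condition A repairs this.

**Lemma 4.** *Assume Conditions A and C, and let $\phi$ map a metric space into $\mathcal A$. If every $g_i\circ\phi$ is lower semicontinuous, then $\phi$ is continuous.*

*Proof.* Let $x_k\to x$, and let $a'$ be any limit point of $\phi(x_k)$. Then $g_i(a')\ge g_i(\phi(x))$ for all $i$, so $a'=\phi(x)$ by admissibility. Since $\mathcal A$ is compact, $\phi(x_k)\to\phi(x)$. ∎

## 4 Construction of the Parameterization and Proof

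The main task is to show that (a) implies (b). We first solve a discrete version of the problem, in which many predictions must be aggregates of each other at the same time.

**Lemma 5.** *Let $\ell$ be $\eta$-mixable and satisfy Condition C. Let $V$ be a finite set and $I\subseteq V$. Suppose we are given a distribution $P_v$ on $V$ for each $v\in I$, and a prediction $a_v$ for each $v\notin I$. Then there are predictions $a_v$, $v\in I$, such that*

$$g_i(a_v)\ge\sum_{w\in V}P_v(w)\,g_i(a_w)\qquad\text{for all }v\in I\text{ and all }i.\tag{3}$$

*Proof.* Fix $n$, let $G=(g_1,\ldots,g_n)$, and let $\mathcal B\subset\mathbb R^n$ be the convex hull of $G(\mathcal A)$, which is compact. For $u\in\mathcal B$ define

$$s(u)=\operatorname*{arg\,min}_{z\in\mathcal B}\ \sum_{i=1}^n e^{n(u_i-z_i)} .$$

This is a softened version of van Erven's move to the north-east boundary. The objective is strictly convex in $z$, so the minimizer is unique and continuous in $u$. Comparing with $z=u$ shows that $s(u)_i\ge u_i-(\ln n)/n$ for all $i\le n$. By mixability, some $a\in\mathcal A$ has $G(a)\ge s(u)$ coordinatewise. The objective is strictly decreasing in every $z_i$, so in fact $s(u)=G(a)$. Thus $s$ takes its values in $G(\mathcal A)$.

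Put $z_w=G(a_w)$ for $w\notin I$. By Brouwer's theorem, the map

$$(z_v)_{v\in I}\mapsto\Big(s\Big(\sum_{w\in V}P_v(w)z_w\Big)\Big)_{v\in I}$$

has a fixed point in $\mathcal B^I$. Its components have the form $G(a_v^n)$, and the predictions $a_v^n$ satisfy (3) for $i\le n$ up to an error of $(\ln n)/n$. Let $n\to\infty$ along a subsequence on which all $a_v^n$ converge. ∎

Now assume (a), and let $\Theta$ and $b$ be as in (b).

**Solving on a grid** For small $\varepsilon>0$, let $I=\varepsilon\mathbb Z^m\cap\operatorname{int}\Theta$, and let $V$ consist of $I$ and its lattice neighbors. Each $v\in V\setminus I$ lies within $\varepsilon$ of some $v'\in\partial\Theta$, and we set $a_v=b(v')$. Apply Lemma 5 with $P_v$ uniform on the $2m$ neighbors of $v$.

Define $u_i^\varepsilon=g_i(a_v)$ on the cube $v+[0,\varepsilon)^m$, and write

$$\Delta_\varepsilon u(x)=\varepsilon^{-2}\sum_e\big(u(x+\varepsilon e)-u(x)\big),$$

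where $e$ ranges over the $2m$ signed coordinate vectors. Then $\Delta_\varepsilon u_i^\varepsilon\le0$ on $I$. The same holds on any given compact subset of $\operatorname{int}\Theta$ once $\varepsilon$ is small enough.

**Passing to the limit** On such a subset, $w=1-u_i^\varepsilon$ satisfies $0\le w\le1$ and $\Delta_\varepsilon w\ge0$, so

$$\Delta_\varepsilon(w^2)=2w\,\Delta_\varepsilon w+\varepsilon^{-2}\sum_e\big(w(\cdot+\varepsilon e)-w\big)^2\ge\varepsilon^{-2}\sum_e\big(w(\cdot+\varepsilon e)-w\big)^2 .$$

Integrate against a smooth $\zeta\ge0$ with compact support in $\operatorname{int}\Theta$. The left side gives $\int w^2\Delta_\varepsilon\zeta$, which is bounded uniformly in $\varepsilon$. Hence, on compact subsets, shifting $u_i^\varepsilon$ by one lattice step changes it by $O(\varepsilon)$ in $L^2$. As $u_i^\varepsilon$ is constant on cubes, a small shift by any vector $\tau$ changes it by $O(|\tau|+\varepsilon)$.

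By the Kolmogorov–Riesz compactness criterion and a diagonal argument, there is a sequence $\varepsilon\to0$ along which every $u_i^\varepsilon$ converges, locally in $L^2$ and almost everywhere, to a function $u_i$. For $\zeta$ as above,

$$\int u_i\,\Delta\zeta=\lim\int u_i^\varepsilon\,\Delta_\varepsilon\zeta=\lim\int\zeta\,\Delta_\varepsilon u_i^\varepsilon\le0 .$$

A locally integrable function with this property agrees almost everywhere with a superharmonic function [9, Section 4.1]. After changing $u_i$ on a null set, it is therefore lower semicontinuous and satisfies the mean value inequality on spheres. Moreover, its value at every point $x$ is the limit of its averages over small balls around $x$.

**Recovering predictions** The set $K=\{(g_i(a))_{i\ge1}\mid a\in\mathcal A\}$ is compact in $[0,1]^{\mathbb N}$. So $(u_i(x))_i\in K$ for almost every $x$.

To extend this to an arbitrary $x\in\operatorname{int}\Theta$, consider averages over balls shrinking to $x$. The average of $u_i-u_i(x)$ tends to $0$. So does the average of its negative part, by lower semicontinuity, and hence so does the average of $|u_i-u_i(x)|$. For every $n$ we can thus find $x'$ with $(u_i(x'))_i\in K$ and $\sum_{i\le n}|u_i(x')-u_i(x)|<1/n$. It follows that $(u_i(x))_i\in K$.

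Let $\phi(x)$ be the prediction with $g_i(\phi(x))=u_i(x)$ for all $i$. On $\partial\Theta$, put $\phi=b$.

**The boundary** Fix $x_0\in\partial\Theta$, an index $i$ and $\delta>0$. Let $\nu$ be an outer unit normal to $\Theta$ at $x_0$, let $D$ be the diameter of $\Theta$, and define

$$t(x)=\langle x_0-x,\nu\rangle,\qquad q(x)=|x-x_0|^2+m\,t(x)\big(D-t(x)\big).$$

Since $q$ is quadratic, $\Delta_\varepsilon q=\Delta q=2m-2m=0$. Also $q(x_0)=0$, and $q(x)\ge|x-x_0|^2$ on $\Theta$ because $0\le t\le D$ there.

By continuity of $b$, there is an $M\ge 0$ such that $g_i(b(x))\ge g_i(b(x_0))-\delta-Mq(x)$ on $\partial\Theta$. For small $\varepsilon$ we then have

$$u_i^\varepsilon\ge g_i(b(x_0))-2\delta-Mq$$

on $V\setminus I$. The discrete minimum principle extends this inequality to $I$. In the limit it holds for $u_i$ almost everywhere, and hence everywhere in $\operatorname{int}\Theta$ by taking ball averages. As $\delta$ was arbitrary, $\liminf_{x\to x_0}u_i(x)\ge g_i(b(x_0))$.

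So every $g_i\circ\phi$ is lower semicontinuous on all of $\Theta$, and Lemma 4 shows that $\phi$ is continuous. The mean value inequality gives (2) for spheres in $\operatorname{int}\Theta$, and continuity gives it for spheres that touch the boundary. This proves (b).

**The remaining implications** Taking $\Theta=[0,1]$ in (b) gives (c), since a continuous midpoint-concave function is concave.

Statement (c) gives (1) for distributions on two points, and then for all finitely supported distributions by induction. A general $\pi$ is a weak limit of finitely supported $\pi_k$, and any limit point of $a_{\pi_k}$ satisfies (1). Hence (c) implies (a), which completes the proof of Theorem 1.

For Corollary 2, take $\Theta=\mathcal A$ and let $b$ be the identity. If $\phi$ missed an interior point, then projecting radially away from that point would retract $\mathcal A$ onto its boundary, which is impossible. So $\phi$ is onto. ∎

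## 5 Squared Loss

Here is an example in which everything is explicit, and in which exp-concavity is out of reach. Let $\mathcal A$ be a tripod: three arms of length $1$, joined at a center. Let $\mathcal Y=\{1,2,3\}$, and let $\ell(y,a)$ be the squared distance along the tripod from $a$ to the tip of arm $y$.

If $a$ is at distance $t$ from the center, put $t_y(a)=t$ when $a$ is on arm $y$ and $t_y(a)=-t$ otherwise. Then $\ell(y,a)=(1-t_y(a))^2$. Condition C is clear, and Condition A follows from $t_y+t_{y'}\le0$ for $y\ne y'$.

We borrow from [1] the odd, increasing function $f(\alpha)=e^{-(1-\alpha)^2/2}-e^{-(1+\alpha)^2/2}$ on $[-1,1]$. Define $F$ by $F(f(\alpha))=e^{-(1-\alpha)^2/2}$, so that $e^{-\ell(y,a)/2}=F(f(t_y(a)))$. Differentiating gives

$$F'(f(\alpha))=\frac1{1+e^{2(\operatorname{artanh}\alpha-\alpha)}},$$

so $F$ is increasing and concave.

**The loss is 1/2-mixable** Given $\pi$, let $c_y=\int f(t_y)\,\mathrm d\pi$. Then $c_y+c_{y'}\le0$ for $y\ne y'$. If some $c_y$ is positive, let $a_\pi$ be the point on arm $y$ with $f(t_y(a_\pi))=c_y$. Otherwise let $a_\pi$ be the center. In both cases $f(t_{y'}(a_\pi))\ge c_{y'}$ for every $y'$, and (1) follows from Jensen's inequality for $F$.

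**No parameterization makes it convex** Suppose one did. Pulling back by an affine map, we obtain a map $\phi$ on a triangle that sends vertex $v_y$ to the tip of arm $y$ and makes all three losses convex. A convex function on a segment is upper semicontinuous, so $\phi$ is continuous on each edge by Lemma 4. The edge opposite $v_y$ joins two tips, so it contains a point $x_y$ that is sent to the center.

By convexity, $\ell(y,\phi(\cdot))<1$ on the segment $(x_y,v_y]$. The segments for $y=1$ and $y=2$ cross, yet no prediction has loss below $1$ on two different outcomes. This is a contradiction. In particular, the question in [1] has a negative answer, and the paths in Theorem 1(c) cannot be replaced by triangles.

**An exp-superharmonic parameterization** Use polar coordinates on the unit disc. Map the sector $|\theta-2\pi y/3|\le\pi/3$ onto arm $y$, at the distance $t$ from the center given by

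$$f(t)=f(1)\,r^{3/2}\,|\cos(3\theta/2)| .$$

Then $f(t_3\circ\phi)=f(1)\,r^{3/2}\cos(3\theta/2)$ for $\theta\in[-\pi,\pi]$. This function is harmonic off the ray $\theta=\pi$. On that ray, origin included, it vanishes and has negative averages over small circles. It is therefore superharmonic, and it stays so after applying $F$. By symmetry the same holds for the other two outcomes, so $\ell$ is $1/2$-exp-superharmonic under $\phi$. This three-sector pattern, with the same differential inequalities, is familiar from the theory of segregated populations [10].

## 6 Two Shapes Are Too Many

It remains to prove Theorem 3. The plan is to build a loss from a polynomial $h$, show that handling two shapes forces an overdetermined system of differential equations, and check that for almost every $h$ this system has no nondegenerate solution.

**The loss** Let $k=2d^2+3d+1$. Take a polynomial $h$ on $\mathbb R^d$ of degree at most $k$ that exceeds $1$ and has a negative definite Hessian on the unit ball $\mathcal A$. These polynomials form an open set, which contains $3-|a|^2$. Define

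$$z(a)=\frac{(1,a)}{h(a)}\in\mathbb R^{d+1},\qquad\mathcal Y=\{y\in\mathbb R^{d+1}\mid|y|\le\tfrac12\},\qquad\ell(y,a)=-\ln\big(1-\langle y,z(a)\rangle^+\big),$$

where $s^+=\max(s,0)$. As $|z(a)|\le\sqrt2$, this loss is bounded and continuous. If $\ell(\cdot,a')\le\ell(\cdot,a)$, then every $y$ orthogonal to $z(a)$ is orthogonal to $z(a')$, which forces $a'=a$. So Conditions A and C hold.

Given $\pi$, let $c=\int h^{-1}\,\mathrm d\pi$, and let $a_\pi$ be the mean of the distribution with density $1/(ch)$ relative to $\pi$. Concavity of $h$ gives $c\,h(a_\pi)\ge1$. Since $\int z\,\mathrm d\pi=c\,h(a_\pi)\,z(a_\pi)$, we get

$$\langle y,z(a_\pi)\rangle^+\le\Big\langle y,\int z\,\mathrm d\pi\Big\rangle^+\le\int\langle y,z\rangle^+\,\mathrm d\pi .$$

This is (1) with $\eta=1$.

Now suppose that a map $\phi$ as in Theorem 3 handles both shapes at some rate. After a linear change of parameters, $\Sigma_1$ is the identity and $\Sigma_2=\operatorname{diag}(\sigma_1,\ldots,\sigma_d)$ with $\sigma_1\ne\sigma_2$. Write $L_1=\Delta$ and $L_2=\sum_i\sigma_i\partial_i^2$. On $\operatorname{int}\Theta$, let $Z=z\circ\phi=(Z_0,\ldots,Z_d)$, so that $Z_0>0$ and $Z_i=\phi_iZ_0$.

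**Two differential equations** By (2) and Jensen's inequality, $\ell(y,\phi(x))\le\mathbb E\,\ell(y,\phi(x+r\xi_j))$ for $j=1,2$. Integrate against a nonnegative test function, divide by $r^2$ and let $r\to0$. This gives $L_j\,\ell(y,\phi)\ge0$ in the sense of distributions. Replacing $y$ by $\tau y$, dividing by $\tau$ and letting $\tau\downarrow0$, we find

$$L_j\langle y,Z\rangle^+\ge0\qquad\text{for all }y\in\mathbb R^{d+1}.$$

In particular $L_jZ_0$ is a nonnegative measure, which we write as $Z_0\mu_j$.

On any open set where $\alpha<\phi_i<\beta$, the functions $Z_i-\alpha Z_0$ and $\beta Z_0-Z_i$ are positive, so there $\alpha L_jZ_0\le L_jZ_i\le\beta L_jZ_0$. As $\phi_i$ is continuous, $L_jZ_i=\phi_i\,L_jZ_0$. Thus

$$L_1Z=\mu_1Z,\qquad L_2Z=\mu_2Z .\tag{4}$$

This step is a version of Ishihara's characterization of harmonic maps [5].

**Smoothness** The functions $Z_0$ and $Z_i+2Z_0$ are bounded and subharmonic, so $Z\in W^{1,2}_{\mathrm{loc}}$. Let

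$$H(p)=p_0\,h(p_1/p_0,\ldots,p_d/p_0)\qquad\text{for }p_0>0 .$$

Then $H(Z)=1$. Consequently $\langle\nabla H(Z),\partial_iZ\rangle=0$, and $\langle\nabla H(Z),Z\rangle=1$ by homogeneity.

Test the first equation in (4) against $\zeta\,\nabla H(Z)$, with $\zeta$ smooth and compactly supported. This is justified by mollification, because the test function is continuous and in $W^{1,2}$. The result is

$$\mu_1=-\sum_i\nabla^2H(Z)[\partial_iZ,\partial_iZ].$$

We now use the regularity theorem for systems of harmonic map type [11, 12]: *every continuous $W^{1,2}_{\mathrm{loc}}$ weak solution of $\Delta Z=\sum_i\Gamma(Z)[\partial_iZ,\partial_iZ]$, where $\Gamma(p)$ is a vector-valued bilinear form depending smoothly on $p$, is $C^\infty$.* It shows that $Z$ is smooth, and hence so are $\phi$, $\mu_1$ and $\mu_2$.

The image of $\operatorname{int}\Theta$ has positive measure. By Sard's theorem, the Jacobian of $\phi$ is therefore invertible at some point, which we take as the origin. Near it, $Z,\partial_1Z,\ldots,\partial_dZ$ are linearly independent.

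**Compatibility** Since $L_1$ and $L_2$ commute, (4) gives

$$0=L_2(\mu_1Z)-L_1(\mu_2Z)=(L_2\mu_1-L_1\mu_2)\,Z+2\sum_i(\sigma_i\,\partial_i\mu_1-\partial_i\mu_2)\,\partial_iZ .$$

So $\partial_i\mu_2=\sigma_i\,\partial_i\mu_1$ near the origin, for every $i$. Computing $\partial_1\partial_2\mu_2$ in both orders and using $\sigma_1\ne\sigma_2$, we conclude that

$$\Delta Z=\mu_1Z\qquad\text{and}\qquad\partial_1\partial_2\mu_1=0 .\tag{5}$$

Neither the shapes nor the rate appear in (5).

**Counting** We finish with a classical device: counting Taylor coefficients. All coefficients below are taken at the origin and have degree at most $k$. Let $N=\binom{k+d-1}{d-1}$ be the number of monomials of degree at most $k$ in $d-1$ variables.

By (5), no monomial of $\mu_1$ contains both $x_1$ and $x_2$, so $\mu_1$ has at most $2N$ free coefficients. The coefficients of $Z$ in which $x_1$ has exponent $0$ or $1$ number at most $2(d+1)N$. By induction on the exponent of $x_1$, the equation

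$$\partial_1^2Z=\mu_1Z-\sum_{i>1}\partial_i^2Z$$

expresses every other coefficient of $Z$ as a polynomial in these two groups.

Near $\phi(0)$ we have $h=(1/Z_0)\circ\phi^{-1}$, where $\phi_i=Z_i/Z_0$. So the coefficients of $Z$ determine $\phi(0)$ and the Taylor polynomial of $h$ of degree $k$ at $\phi(0)$, which is $h$ itself. They do so by rational formulas, which are defined whenever $Z_0(0)\ne0$ and the Jacobian of $\phi$ at $0$ is invertible.

Every $h$ for which some $\phi$, some pair of shapes and some rate exist therefore lies in the image of one fixed smooth map. That map is defined on an open set of dimension at most $(2d+4)N$. But the polynomials of degree at most $k$ form a space of dimension

$$\binom{k+d}{d}=\frac{k+d}{d}\,N>(2d+4)N .$$

The image is thus a null set, and almost every $h$ in our open set gives a loss with the property claimed in Theorem 3. ∎

## 7 Discussion

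For a continuous loss on a compact set of admissible predictions, mixability is the same as the existence of exp-concave paths. When the predictions form a convex body, it also yields the trace of the exp-concavity inequality in a parameterization of the same dimension. For $d=1$ the trace is the whole inequality, which explains why one-dimensional examples such as the squared loss in [1] work out so well. For $d\ge2$, Theorem 3 shows that we cannot in general add even one more covariance direction.

One reason to care about the mean is that it stays inside a parametric model. Take $\phi$ from Corollary 2, and predict $\phi(Wv)$ on input $v$, where $W$ is a matrix with $d$ rows. Let $W$ be random with mean $W_0$, and suppose the distribution of $W-W_0$ is invariant under left multiplication by orthogonal matrices. Then $Wv$ is spherically symmetric about $W_0v$. So the single model $W_0$ is a valid aggregate on every input for which $Wv$ lies in $\mathcal A$ almost surely. Mixability alone would aggregate separately on each input.

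The construction has limits. It relies on Brouwer's theorem and compactness, so it gives no efficient algorithm. I have not shown that $\phi$ can be chosen smooth or one-to-one. Nor do the results decide exactly which asymmetric shapes with a given covariance matrix can always be handled.

### 7.1 Afterthought

Theorem 3 really needs the number of parameters to be $d$. With $2d-1$ parameters, the uniform distributions on any two centered ellipsoids can be handled together, by a classical fact about half-dimensional projections.

Choose coordinates in which the two covariance matrices are the identity and $\operatorname{diag}(\sigma_1,\ldots,\sigma_{2d-1})$, with the $\sigma_i$ in increasing order. For each $i<d$, pick a unit vector in the span of $e_i$ and $e_{2d-i}$ on which the second quadratic form equals $\sigma_d$. Let $P$ have these vectors and $e_d$ as its rows. Then $P$ maps both shapes to spherically symmetric ones. With $\phi$ from Corollary 2, the parameterization $\phi\circ P$ on $\{x\mid Px\in\mathcal A,\ |x|\le R\}$, for large $R$, handles both at rate $\eta$.

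For $d=2$, then, three parameters always suffice for two ellipsoids, and two parameters do not. I do not know the threshold for larger $d$.
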